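# Sparsity Limits in Framelet Based Deconvolution: An Uncertainty Principle That Singles Out Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framelet deconvolution algorithms of Cai and Shen look for a coefficient sequence that is both sparse and close to the range of the undecimated framelet transform on $\ell_2(\mathbb Z)$. In this paper, we determine how well these two demands can be met, for every system of real, finitely supported masks satisfying the unitary extension principle. Let $\sigma(n)$ be the infimum of the distance to the range over unit sequences with at most $n$ nonzero entries. We find $\log(1/\sigma(n))$ up to constant factors. It has order $n$ when the refinable function is a spline. Otherwise its order is given by an explicit functional of the refinement mask and lies between $\log n$ and $\log^2n$, and both extremes occur. We apply these estimates to the balanced $\ell_1$ model with a constant weight and fixed nondegenerate data. For every non-spline system, the number of nonzero coefficients of the minimizer grows at least like a power of the balance parameter $\mu$. For every spline system it grows at least like $\log\mu$, and suitable data attain this order.

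*Mathematics subject classification:* 42C40, 65T60, 94A08.

*Key words:* Framelet, deconvolution, balanced model, uncertainty principle, refinable spline.

## 1. Introduction

Consider the recovery of a signal $\mathbf v\in\ell_2(\mathbb Z)$ from blurred and noisy data

$$\mathbf c=\mathbf h*\mathbf v+\epsilon .$$

In the framelet approach of [3–5], the kernel $\mathbf h$ is made one of the masks of a tight framelet system. Let $\mathcal A$ be the associated decomposition operator without downsampling, and let $H$ be convolution with $\mathbf h$. Cai and Shen [3] proved that a thresholding iteration converges in norm to a minimizer of the balanced functional

$$E_\mu(\mathbf w)=\|H\mathcal A^*\mathbf w-\mathbf c\|^2+\mu\|(I-\mathcal A\mathcal A^*)\mathbf w\|^2+\lambda\|\mathbf w\|_1 .\tag{1.1}$$

The last term makes $\mathbf w$ sparse. The middle term keeps it near the range of $\mathcal A$, which consists of the canonical coefficient sequences. These are the coefficients that measure regularity [1]. The case $\mu=0$ is the synthesis model of [6], and $\mu=\infty$ is the analysis model. The same balance is used in [2, 19].

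This paper asks how good the balance can be, whatever algorithm is used. Let $\|\mathbf w\|_0$ be the number of nonzero entries of $\mathbf w$, and put

$$d(\mathbf w):=\|(I-\mathcal A\mathcal A^*)\mathbf w\|,\qquad \sigma(n):=\inf\{d(\mathbf w):\ \|\mathbf w\|=1,\ \|\mathbf w\|_0\le n\}.\tag{1.2}$$

Theorem 4.2 gives the order of $\log(1/\sigma(n))$ for every univariate system of real, finitely supported masks satisfying the unitary extension principle. The order depends only on the refinement mask. The principal cases are as follows.

| Refinement mask | Examples | Order of $\log(1/\sigma(n))$ |
|---|---|---|
| Spline mask | Haar, B-splines | $n$ |
| Vanishes at a root of unity of odd order | Box filter of length 6 | $\log^2n$ |
| Not a spline mask, and all zeros on the unit circle are roots of unity of even order | Daubechies masks other than Haar | $\log n$ |

No system has an order strictly between $\log^2n$ and $n$. Splines are also the only systems for which a nonzero signal can have canonical coefficients in $\ell_p$ for all $p>0$ (Corollary 4.1).

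The gap shows in the output of the algorithm. Fix $\lambda$ and data for which zero does not minimize the analysis functional. For a non-spline system, the minimizer of (1.1) has at least a constant times $\mu^\alpha$ nonzero entries as $\mu\to\infty$, where $\alpha>0$ depends only on the masks. For a spline system the lower bound has order $\log\mu$, and we construct data that attain it (Theorem 4.3). We do not determine the best $\alpha$ or the constants implicit in the table.

The rest of the paper is arranged as follows. Section 2 fixes the notation for framelets. Section 3 formulates the problem and compares it with earlier work. The theorems are proved in Section 4, and Section 5 treats finite dimensional data.

## 2. Framelets

This section collects the facts on framelets that we use; see [3, 18] for more details. For a sequence $\mathbf x$, write $x(z)=\sum_k\mathbf x[k]z^k$ and $\widehat{\mathbf x}(\omega)=x(e^{-i\omega})$. The measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$ has total mass one, and $|E|$ denotes the measure of $E$. The symbol $\|\cdot\|$ stands for an $\ell_2$ or $L_2$ norm. Unless stated otherwise, $C$, $c$ and the constants implicit in $\asymp$ are positive and depend only on the masks.

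Throughout, $\mathbf h_0,\dots,\mathbf h_r$ are real nonzero masks, each supported on at most $D$ consecutive integers. We assume $\widehat{\mathbf h}_0(0)=1$ and the conditions of the unitary extension principle (UEP),

$$\sum_{\ell=0}^r|\widehat{\mathbf h}_\ell(\omega)|^2=1,\qquad \sum_{\ell=0}^r\widehat{\mathbf h}_\ell(\omega)\overline{\widehat{\mathbf h}_\ell(\omega+\pi)}=0.\tag{2.1}$$

They imply

$$|\widehat{\mathbf h}_0(\omega)|^2+|\widehat{\mathbf h}_0(\omega+\pi)|^2\le1.\tag{2.2}$$

In particular $\widehat{\mathbf h}_0(\pi)=0$. Conversely, every finite low pass mask satisfying (2.2) can be completed to such a system. Its refinable function $\phi$, given by $\widehat\phi(\omega)=\prod_{j\ge1}\widehat{\mathbf h}_0(2^{-j}\omega)$, is compactly supported and lies in $L_2(\mathbb R)$; see [3, Section 2].

Let

$$P_j(\omega):=\prod_{l=0}^{j-1}\widehat{\mathbf h}_0(2^l\omega),\qquad P_0:=1.$$

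The operator $\mathcal A$ maps $\mathbf v$ to the bands $(\mathcal A\mathbf v)_{\ell,j}$, $1\le\ell\le r$, $j\ge0$, whose Fourier series are

$$\widehat{\mathbf h}_\ell(2^j\omega)P_j(\omega)\widehat{\mathbf v}(\omega).\tag{2.3}$$

Our level $j$ is level $-j-1$ in [3]. By (2.2), $\|P_j\|^2\le2^{-j}$. Hence the rows of $\mathcal A$ at level $j$ have norm at most $2^{-j/2}$, and $|P_j|$ decreases to zero almost everywhere. By (2.1),

$$\sum_{j\ge J}\sum_{\ell=1}^r\|(\mathcal A\mathbf v)_{\ell,j}\|^2=\|P_J\widehat{\mathbf v}\|^2.\tag{2.4}$$

Thus $\mathcal A^*\mathcal A=I$, and $d(\mathbf w)$ is the distance from $\mathbf w$ to the range of $\mathcal A$.

A nonzero trigonometric polynomial has finitely many zeros, each of finite order. So there is $a>0$ such that

$$\big|\{|\widehat{\mathbf h}_\ell|\le t\}\big|\le Ct^a,\qquad t>0.\tag{2.5}$$

Each of these sets is a union of a bounded number of arcs.

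**Lemma 2.1.** *There is $m>0$ such that, for $0\le\ell\le r$, $j\ge0$ and nonzero $\mathbf x\in\ell_1(\mathbb Z)$,*

$$\|\widehat{\mathbf h}_\ell(2^j\cdot)\widehat{\mathbf x}\|\ge\big(2\|\mathbf x\|_1/\|\mathbf x\|\big)^{-m}\|\mathbf x\|.$$

*Proof.* Choose $t$ in (2.5) with $Ct^a=\|\mathbf x\|^2/(2\|\mathbf x\|_1^2)$. Since $|\widehat{\mathbf x}|\le\|\mathbf x\|_1$, at least half of $\int|\widehat{\mathbf x}|^2$ comes from the set where $|\widehat{\mathbf h}_\ell(2^j\omega)|>t$. The left side is therefore at least $t\|\mathbf x\|/\sqrt2$. □

## 3. Problem Formulation

### 3.1. The Balanced Model and Two Classes of Masks

Let $\mathbf h$ be any one of the masks, low pass or high pass, and let $\lambda,\mu>0$. With $p=1$ and constant weights, Algorithm 3.2 of [3] reads

$$\mathbf w^{(k+1)}=\mathcal T\big(\mathbf w^{(k)}-\mu\delta(I-\mathcal A\mathcal A^*)\mathbf w^{(k)}+\delta\mathcal AH^*(\mathbf c-H\mathcal A^*\mathbf w^{(k)})\big),\tag{3.1}$$

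where $\mathcal T$ is soft thresholding at $\delta\lambda/2$. For $0<\delta<2/\max\{1,\mu\}$, it converges in norm to a minimizer $\mathbf w_\mu$ of (1.1) [3, Theorem 4.3]. The minimizer is unique, because $H$ is injective and so $E_\mu$ is strictly convex. We call $(\mathbf c,\lambda)$ *nondegenerate* if

$$E_\infty:=\inf_{\mathbf v\in\ell_2(\mathbb Z)}\big\{\|H\mathbf v-\mathbf c\|^2+\lambda\|\mathcal A\mathbf v\|_1\big\}<\|\mathbf c\|^2 .\tag{3.2}$$

Lemma 4.7 shows that this holds for every $\mathbf c\ne\mathbf 0$ once $\lambda$ is small.

We call $\mathbf h_0$ a *spline mask* if there are a nonzero Laurent polynomial $q$ and a constant $\gamma$ with

$$h_0(z)q(z)=\gamma\,q(z^2).\tag{3.3}$$

By the characterization of Lawton, Lee and Shen [13], this holds exactly when $\phi$ is a piecewise polynomial with finitely many pieces. Our proofs use only (3.3).

Setting $z=-1$ shows that $q$ vanishes at $1$, to some order $m_0\ge1$. Letting $z\to1$ gives $\gamma=2^{-m_0}$. We may therefore take $q$ real. The identity (3.3) telescopes to

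$$P_j(\omega)\widehat{\mathbf q}(\omega)=\gamma^j\widehat{\mathbf q}(2^j\omega).\tag{3.4}$$

So $(\mathcal A\mathbf q)_{\ell,j}$ is $\gamma^j\,\mathbf h_\ell*\mathbf q$ upsampled by $2^j$, and every level of $\mathcal A\mathbf q$ has the same finite number of nonzero entries.

The nonzero roots of $q$ form a finite set that is closed under squaring. Hence all nonzero roots of a spline mask are roots of unity. None has odd order, because the orders of vanishing of $q(z^2)/q(z)$ sum to zero along a cycle of $z\mapsto z^2$.

For a general mask, put $g:=\log(1/|\widehat{\mathbf h}_0|)\ge0$ and define

$$\Lambda(L):=\max_{\omega\in\mathbb T}\ \sum_{j=0}^{L-1}\min\{L,\ g(2^j\omega)\},\qquad L=1,2,\dots.\tag{3.5}$$

We shall prove that $\log(1/\sigma(n))\asymp\Lambda(\lceil\log n\rceil)$ for every non-spline mask.

**Lemma 3.1.** *The function $\Lambda$ has the following properties.*

(a) *It is nondecreasing, $L\le\Lambda(L)\le L^2$, and $\Lambda(bL)\le b^2\Lambda(L)$ for integers $b\ge1$.*

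(b) *$\Lambda(k)/k\le C\Lambda(L)/L$ for $1\le k\le L$.*

(c) *If $h_0$ vanishes at a root of unity of odd order, then $\Lambda(L)\asymp L^2$. If all its zeros on the unit circle are roots of unity of even order, then $\Lambda(L)\asymp L$.*

*Proof.* (a) The lower bound comes from $\omega=\pi$. For the last inequality, split the sum into $b$ blocks and use $\min\{bL,g\}\le b\min\{L,g\}$. The other assertions are immediate.

(b) Fix an integer $b\ge2$ with $2\pi\|\widehat{\mathbf h}_0'\|_\infty2^k/(2^{bk}-1)\le e^{-2k}$ for all $k\ge1$. Let $\omega$ attain $\Lambda(k)$, and let $\omega'$ be a nearest multiple of $2\pi/(2^{bk}-1)$. Since $\min\{k,g\}=-\log\max\{e^{-k},|\widehat{\mathbf h}_0|\}$, replacing $\omega$ by $\omega'$ changes each of the $k$ terms by at most $e^{-k}$. The sum at $\omega'$ is thus at least $\Lambda(k)/2$. As $2^{bk}\omega'=\omega'$ in $\mathbb T$, we get $\Lambda(bL)\ge\lfloor L/k\rfloor\Lambda(k)/2$. Now use (a).

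(c) A zero of odd order has some period $p$ under doubling, so $\Lambda(L)\ge L^2/p$.

In the second case, the orbit $\{2^l\theta:l\ge1\}$ of each zero $\theta\in\mathbb T$ is finite and omits $\theta$. Choose $\eta>0$ so that each such orbit has distance at least $2\eta$ from its $\theta$. We have

$$\min\{L,g(\omega)\}\le C+C\sum_\theta\min\{L,\log^+(\eta/\operatorname{dist}(\omega,\theta))\}.$$

If both $2^j\omega$ and $2^{j+l}\omega$, $l\ge1$, are within $\eta$ of $\theta$, then $2^l\operatorname{dist}(2^j\omega,\theta)\ge\eta$. So each visit to this neighborhood contributes at most the time until the next visit, and the last visit contributes at most $L$. The total for each $\theta$ is at most $2L$. □

For example, the B-spline mask $((1+z)/2)^{m_0}$ satisfies (3.3) with $q=(1-z)^{m_0}$. The Daubechies masks other than Haar, and the pseudo-spline masks [7] other than B-splines, have nonzero roots off the unit circle and vanish on it only at $-1$. They belong to the last row of the table.

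The high resolution reconstruction kernel of [5],

$$h_0(z)=\frac{1+z}{2}\cdot\frac{1-z^K}{K(1-z)},$$

is a spline mask when $K=2^b$, with $q=(1-z)\prod_{l=0}^{b-1}(1-z^{2^l})$. For every other $K$ it vanishes at a root of unity of odd order. In the dyadic setting of [3], the order is therefore $n$ for $K=2,4,8$ and $\log^2n$ for $K=3,5,6,7$.

### 3.2. Comparison with Earlier Results

The results of [3, 4, 19] concern convergence of algorithms and do not bound $\sigma(n)$. It is known that linear dependencies in a redundant frame limit the sparsity of canonical coefficients; see [14], and [10] for experiments with the undecimated Haar frame.

The closest uncertainty principles that we know concern the continuous wavelet transform. Wilczok [20] proved that the transform of a nonzero function cannot be supported on a set of finite measure. For Cauchy wavelets, Ramos and Tilli [17] found the least fraction of energy outside a set of given measure. It decays like a power of that measure, and their proof uses the analyticity of the transform for those wavelets. To our knowledge, the order of $\log(1/\sigma(n))$ and its dependence on the mask have not been determined before.

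Several tools below are borrowed. Bounding a bilinear form by coherence and $\ell_1$ norms is the idea behind the discrete uncertainty principles of [8, 9]. The Fourier test for the variance of $\sum f(2^j\omega)$ goes back to Fortet and Kac [12]. Lemma 4.2 is a direct version of the Nagaev–Guivarc'h operator method [11]. Nicol and Török [15] showed that a logarithmic singularity at a periodic point destroys exponential large deviation bounds, which is why Lemma 4.3 treats the two tails differently.

## 4. Analysis of the Balance

The main step is to show that, for a non-spline mask, multiplication by $P_J$ spreads out every sparse sequence. Two distant levels of a canonical sequence then cannot both be nearly sparse. We study $P_J$ in Section 4.1 and derive this lower bound in Section 4.2. Section 4.3 gives the matching constructions, and Section 4.4 returns to the algorithm.

### 4.1. Products of the Refinement Mask

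Let $\bar g=\int g$ and

$$X_J(\omega):=\log|P_J(\omega)|+J\bar g=\sum_{j=0}^{J-1}\big(\bar g-g(2^j\omega)\big).$$

The first lemma is where splines are singled out.

**Lemma 4.1.** *If $\sup_J\|X_J\|<\infty$, then $\mathbf h_0$ is a spline mask.*

*Proof.* Let $\zeta$ run over the nonzero roots of $h_0$, with multiplicity. Put $\zeta_*=\zeta$ if $|\zeta|\le1$, and $\zeta_*=1/\bar\zeta$ otherwise. On the unit circle, $\log|z-\zeta|$ and $\log|1-\zeta_*\bar z|$ differ by a constant. Hence, for $k\ge1$, the coefficient of $e^{ik\omega}$ in $\bar g-g$ is $-(2k)^{-1}\sum_\zeta\zeta_*^k$.

Define a finite atomic measure on the punctured closed unit disc by

$$\nu:=\sum_\zeta\sum_{l\ge0}2^{-l}\delta_{\zeta_*^{2^l}} .$$

For odd $k\ge1$ and $j<J$, the coefficient of $X_J$ at frequency $2^jk$ is

$$-\frac1{2k}\sum_{l=0}^j2^{-l}\sum_\zeta\zeta_*^{2^lk}.$$

As $j\to\infty$, this tends to $-(2k)^{-1}\sum_x\nu(x)x^k$. The limit must vanish, since $\|X_J\|$ is bounded. Therefore $\nu'(x):=\nu(x)-\nu(-x)$ satisfies $\sum_x\nu'(x)x^k=0$ for every $k\ge1$.

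The atoms in the open disc accumulate only at zero. So if $\nu'\ne0$, it has an atom $x_0$ of largest modulus. By dominated convergence, the Cesàro means in $k$ of $\sum_x\nu'(x)(x/x_0)^k$ tend to $\nu'(x_0)\ne0$, a contradiction. Thus $\nu$ is even.

Let $\nu_0(x)$ be the number of roots with $\zeta_*=x$. The definition of $\nu$ gives

$$\nu(x^2)=\nu_0(x^2)+\tfrac12\big(\nu(x)+\nu(-x)\big)=\nu_0(x^2)+\nu(x),\qquad x\ne0.\tag{4.1}$$

So the masses at all $2^l$ solutions of $y^{2^l}=x$ have the same fractional part as $\nu(x)$. Since $\nu$ is finite, it is integer valued and has finite support. By (4.1), the support is closed under squaring, so it consists of roots of unity. In particular $\zeta_*=\zeta$ for every root.

As $\nu$ is even, $\prod_x(z-x)^{\nu(x)}=q(z^2)$ for a polynomial $q$, which vanishes to order $\nu(x)$ at $x^2$. By (4.1), $q(z^2)/q(z)$ and $h_0$ have the same order at every nonzero point. Hence $h_0(z)=\gamma z^bq(z^2)/q(z)$ for some integer $b$. Replacing $q$ by $z^bq$ gives (3.3). □

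**Lemma 4.2.** *Suppose that $\mathbf h_0$ is not a spline mask. There is $t_0>0$ such that, for $0<t\le t_0$ and $J\ge1$, every Fourier coefficient of $e^{itX_J}$ has modulus at most $Ce^{-ct^2J}$.*

*Proof.* On $\mathbb T^3$, put

$$\Phi(x)=g(x_1+x_2)+g(x_1+x_3)-g(x_1)-g(x_1+x_2+x_3),\qquad \Phi_J(x)=\sum_{j<J}\Phi(2^jx).$$

The sum of the fourth powers of the moduli of the Fourier coefficients of $e^{itX_J}$ equals $\int e^{it\Phi_J}$, so it suffices to bound this integral. The four arguments of $g$ are uniformly distributed and pairwise independent. Hence $\int\Phi_J=0$ and $\|\Phi_J\|=2\|X_J\|$, which is unbounded by Lemma 4.1.

For a function $f$ on $\mathbb T^3$ with Fourier coefficients $f_k$, define

$$[f]^2:=\sum_k\sum_{l=1}^3|k_l|^{1/2}|f_k|^2=c_*\sum_{l=1}^3\int_{\mathbb R}\|f(\cdot+se_l)-f\|^2\frac{ds}{|s|^{3/2}},$$

where $c_*$ is an absolute constant. Note that $\|f-f_0\|\le[f]$. We claim that

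$$[e^{it\Phi}f]\le[f]+C_1t\big(|f_0|+[f]\big).\tag{4.2}$$

By the integral formula and Minkowski's inequality,

$$[e^{it\Phi}f]\le[f]+t\Big(c_*\sum_l\int|f|^2W_l\Big)^{1/2},\qquad W_l(x)=\int_{\mathbb R}|\Phi(x+se_l)-\Phi(x)|^2\frac{ds}{|s|^{3/2}}.$$

The function $g$ is a smooth function plus a linear combination of the functions $\log|\sin((\omega-\theta)/2)|$, where $\theta$ runs over the zeros of $\widehat{\mathbf h}_0$. By scaling, $\int_{\mathbb R}\log^2|1+s/u|\,|s|^{-3/2}ds=C|u|^{-1/2}$. It follows that

$$\int_{\mathbb R}|g(\omega+s)-g(\omega)|^2\frac{ds}{|s|^{3/2}}\le C\sum_\theta\operatorname{dist}(\omega,\theta)^{-1/2}.$$

Now apply, in the variable $x_l$ with the other two fixed, the following case of Pitt's inequality [16]:

$$\int_{\mathbb T}|u(\omega)|^2\operatorname{dist}(\omega,\theta)^{-1/2}\le C\sum_k(1+|k|^{1/2})|u_k|^2 .$$

This proves (4.2).

Define $\mathcal R$ by $(\mathcal Rf)_k=f_{2k}$, and let $\mathcal R_tf=\mathcal R(e^{it\Phi}f)$. Then $[\mathcal Rf]\le2^{-1/4}[f]$. Since $\mathcal R$ is the adjoint of $f\mapsto f(2\cdot)$, we also have $(\mathcal R_t^Jf)_0=\int e^{it\Phi_J}f$.

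Choose $M$ with $2^{-1/4}(M+C_1)<M$, and let $\mathcal K_t=\{f:[f]\le Mt|f_0|\}$. If $f\in\mathcal K_t$ and $f_0=1$, then

$$[\mathcal R_tf]\le2^{-1/4}(M+C_1+C_1Mt)\,t,\qquad |(\mathcal R_tf)_0-1|\le t\|\Phi\|(1+Mt).$$

So $\mathcal R_t$ maps $\mathcal K_t$ into itself for small $t$.

Fix $K$ with $V:=\|\Phi_K\|\ge8M$. For the same $f$ and all small $t$, uniformly in $f$,

$$\begin{aligned}|(\mathcal R_t^Kf)_0|&\le\Big|\int e^{it\Phi_K}\Big|+\|e^{it\Phi_K}-1\|\,\|f-1\|\\&\le1-\tfrac12V^2t^2+o(t^2)+MVt^2\le1-\tfrac14V^2t^2 .\end{aligned}$$

Each function $\mathcal R_t^j1$ lies in $\mathcal K_t$ and has mean of modulus at most one. Iterating gives $|\int e^{it\Phi_J}|\le(1-V^2t^2/4)^{\lfloor J/K\rfloor}$. □

The next lemma holds for every mask. It is the source of the functional $\Lambda$ in the lower bound.

**Lemma 4.3.** *For each $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all integers $J,L\ge1$,*

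(a) *$|\{X_J>\varepsilon J\}|\le C_\varepsilon e^{-c_\varepsilon J}$;*

(b) *$|\{X_J<-\varepsilon J\}|\le e^{-L}$ if $J\ge C_\varepsilon\Lambda(L)$.*

*Proof.* We regard the binary digits of $\omega/2\pi$ as independent random variables. Let $R$ be a large integer depending on $\varepsilon$, chosen so that in particular $g_R=\min\{g,R\}$ satisfies $\bar g-\int g_R\le\varepsilon/4$.

The continuous function $g_R$ is uniformly within $\varepsilon/16$ of a function of the first $k$ digits, for some $k$. Splitting the indices by their residues modulo $k$ and applying Hoeffding's inequality, we obtain

$$\Big|\sum_{j<J}g_R(2^j\omega)-J\int g_R\Big|\le\frac{\varepsilon J}4\tag{4.3}$$

outside a set of measure $C_\varepsilon e^{-c_\varepsilon J}$. Since $g\ge g_R$, this proves (a).

We have to prove (b) when $J/\Lambda(L)$ is large enough. By Lemma 3.1(a), this ratio stays large if $L$ is replaced by $\max\{L,\lceil\log J\rceil\}$. So we may assume $J\le e^L$. The exceptional set in (4.3) has measure at most $e^{-L}/2$ when the ratio is large. It remains to show that

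$$|\{Y>\varepsilon J/2\}|\le\tfrac12e^{-L},\qquad Y:=\sum_{j<J,\ g(2^j\omega)>R}g(2^j\omega).\tag{4.4}$$

To each index $j$ in this sum, attach the integer interval $I_j=\{j,\dots,j+k_j-1\}$, where $k_j=\lceil g(2^j\omega)\rceil$ is finite almost surely. Call the maximal integer intervals in $\bigcup I_j$ *runs*. A run of length $k$ contributes at most $\Lambda(k)$ to $Y$, because each of its terms is at most $k$.

Cover $\{g>k-1\}$ by dyadic arcs of measure $2^{-k}$ and use (2.5). The event $k_j=k$ is then contained in an event that depends only on the digits $j+1,\dots,j+k$ and has probability at most $C(e^{-ak}+2^{-k})$. Fix $\beta>0$ with $8\beta<\min\{a,\log2\}$. For large $R$, this probability is at most $e^{-8\beta k}$ for all $k>R$.

Consider given disjoint integer intervals of total length $N$. If they are all runs, they contain a disjoint family of intervals $I_j$ of total length at least $N/2$: take alternate members of a minimal subcover. The digit events for disjoint intervals are independent. A family is specified by assigning to each of the $N$ points either nothing or a length $k>R$. Therefore, for large $R$,

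$$\Pr(\text{all the given intervals are runs})\le e^{-2\beta N}\Big(1+\sum_{k>R}e^{-4\beta k}\Big)^N\le e^{-\beta N}.\tag{4.5}$$

Since $J\le e^L$, there is a fixed integer $b$ such that a run longer than $bL$ occurs with probability at most $e^{-L}/4$. Let $Y'$ be the sum of $\Lambda(k)$ over the runs of length $k\le bL$. By Lemma 3.1, there is a constant $c_1>0$ such that $\vartheta=c_1L/\Lambda(L)$ satisfies $\vartheta\Lambda(k)\le\beta k/2$ for all $k\le bL$.

Write $e^{\vartheta Y'}$ as the product over these runs of $1+(e^{\vartheta\Lambda(k)}-1)$, expand, and apply (4.5). This gives, for large $R$,

$$\int e^{\vartheta Y'}\le\prod_{R<k\le bL}\Big(1+e^{-\beta k}\big(e^{\vartheta\Lambda(k)}-1\big)\Big)^J\le\exp\Big(\vartheta J\sum_{k>R}k^2e^{-\beta k/2}\Big)\le e^{\vartheta\varepsilon J/4}.$$

By Markov's inequality, $\Pr(Y'>\varepsilon J/2)\le e^{-\vartheta\varepsilon J/4}$. This is at most $e^{-L}/4$ when $J/\Lambda(L)$ is large, and (4.4) follows. □

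### 4.2. The Lower Bound for Non-Spline Masks

We now combine Lemmas 4.2 and 4.3 by complex interpolation.

**Lemma 4.4.** *Suppose that $\mathbf h_0$ is not a spline mask. There are $B,\kappa>0$ with the following property. Let $L\ge1$, $j\ge0$ and $J\ge B\Lambda(L)$ be integers. If $\|\mathbf u\|_1\le e^L\|\mathbf u\|<\infty$ and $\widehat{\mathbf y}=P_J(2^j\cdot)\widehat{\mathbf u}$, then*

$$\|\mathbf y\|\ge e^{-BJ}\|\mathbf u\|\qquad\text{and}\qquad\|\mathbf y\|_1\ge e^{\kappa J}\|\mathbf y\|.$$

*Proof.* Assume $\|\mathbf u\|=1$ and put $X=X_J(2^j\cdot)$. The dilation preserves distributions and only relocates Fourier coefficients, so Lemmas 4.2 and 4.3 apply to $X$. The function

$$F(z):=\int|\widehat{\mathbf u}|^2e^{zX}$$

is bounded and continuous on the strip $0\le\operatorname{Re}z\le2$ and analytic inside. Moreover, $\|\mathbf y\|^2=e^{-2J\bar g}F(2)$.

Expand $|\widehat{\mathbf u}|^2$ in its Fourier series. By Lemma 4.2, there is $c_0>0$ such that

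$$|F(it)|\le C\|\mathbf u\|_1^2e^{-c_0J}\le e^{-c_0J/2},\qquad t_0/2\le t\le t_0,\tag{4.6}$$

provided $B$ is large. Let $\varpi>0$ be the harmonic measure of this boundary segment at the point $1$ of the strip. Fix $\varepsilon=\varpi c_0/8$ and $\kappa=c_\varepsilon/4$.

Apply Lemma 4.3(b) with $3L$ in place of $L$, which is allowed for large $B$. Since $|\widehat{\mathbf u}|^2\le e^{2L}$, the set $\{X<-\varepsilon J\}$ carries less than half of $\int|\widehat{\mathbf u}|^2$. Hence

$$F(1)\ge\tfrac12e^{-\varepsilon J},\qquad F(2)\ge\tfrac12e^{-2\varepsilon J}.\tag{4.7}$$

The second inequality gives the lower bound for $\|\mathbf y\|$.

Suppose that $\|\mathbf y\|_1<e^{\kappa J}\|\mathbf y\|$. Then $|\widehat{\mathbf y}|^2\le e^{2\kappa J}\|\mathbf y\|^2$. By Lemma 4.3(a), for large $B$ the set $\{X>\varepsilon J\}$ carries at most half of $\int|\widehat{\mathbf y}|^2$. It follows that $F(2)\le2e^{2\varepsilon J}$, and so $|F|\le2e^{2\varepsilon J}$ on both boundary lines. By (4.6) and the two constants theorem,

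$$F(1)\le2e^{2\varepsilon J}e^{-\varpi c_0J/2}=2e^{-2\varepsilon J}.$$

This contradicts (4.7) when $B$ is large. □

With this lemma, we obtain the basic inequality of the paper.

**Theorem 4.1.** *Suppose that $\mathbf h_0$ is not a spline mask. There is $C$ such that, for all integers $n,L\ge1$ and every coefficient sequence with $\|\mathbf w\|=1$, $\|\mathbf w\|_0\le n$ and $\|\mathbf w\|_1\le e^L$,*

$$d(\mathbf w)\ge e^{-C\Lambda(L)}\,n^{-C}.$$

*Proof.* The largest entry of $\mathbf w$ has modulus at least $e^{-L}$. Let $(\ell,j)$ be its band. For $J\ge1$, define

$$\widehat{\mathbf u}=\widehat{\mathbf h}_\ell(2^{j+J}\cdot)\,\widehat{\mathbf w}_{\ell,j},\qquad\widehat{\mathbf y}=P_J(2^j\cdot)\,\widehat{\mathbf u},\qquad\widehat{\mathbf x}=\widehat{\mathbf h}_\ell(2^j\cdot)\,\widehat{\mathbf w}_{\ell,j+J}.$$

If $\mathbf w$ is replaced by $\mathcal A\mathcal A^*\mathbf w$, then $\mathbf y$ and $\mathbf x$ coincide, by (2.3). All the multipliers are bounded by one, so

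$$\|\mathbf y-\mathbf x\|\le2d(\mathbf w).$$

By Lemma 2.1, there is an integer $C_2$, independent of $J$, with $\|\mathbf u\|\ge e^{-C_2L}$ and $\|\mathbf u\|_1\le e^{C_2L}\|\mathbf u\|$. Take the least $J\ge B\Lambda(C_2L)$ for which $e^{\kappa J}\ge2\sqrt{Dn}$. Then

$$J\le C(\Lambda(L)+\log n).\tag{4.8}$$

We have $\|\mathbf x\|_0\le Dn$ and $\|\mathbf y\|_0\le D^22^Jn$. Apply Lemma 4.4, and estimate $\mathbf y$ separately on and off the support of $\mathbf x$:

$$2\sqrt{Dn}\,\|\mathbf y\|\le\|\mathbf y\|_1\le\sqrt{Dn}\,\|\mathbf y\|+\sqrt{D^22^Jn}\,\|\mathbf y-\mathbf x\|.$$

Therefore $2\sqrt{D2^J}\,d(\mathbf w)\ge\|\mathbf y\|\ge e^{-BJ-C_2L}$. Together with (4.8), this proves the theorem. □

**Corollary 4.1.** *If $\mathbf h_0$ is not a spline mask, there is $p_0>0$ such that $\mathcal A\mathbf v\in\ell_{p_0}$ only for $\mathbf v=\mathbf 0$. If it is a spline mask, then $\mathcal A\mathbf v\in\bigcap_{p>0}\ell_p$ for all $\mathbf v$ in a dense subspace of $\ell_2(\mathbb Z)$.*

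*Proof.* Let $\|\mathbf v\|=1$ and $\mathcal A\mathbf v\in\ell_p$ with $p\le1$. Let $\mathbf w_n$ keep the $n$ largest entries of $\mathcal A\mathbf v$. Then $\|\mathbf w_n\|\to1$, the norms $\|\mathbf w_n\|_1$ are bounded, and $d(\mathbf w_n)\le\|\mathbf w_n-\mathcal A\mathbf v\|=O(n^{1/2-1/p})$. For a non-spline mask, Theorem 4.1 with fixed $L$ forces $1/p-1/2\le C$. For a spline mask, use (3.4) and take the span of the shifts of $\mathbf q$. □

### 4.3. The Order of the Optimal Balance

The next two lemmas hold for all masks. The first turns out to be sharp for splines, and the second for all other masks.

**Lemma 4.5.** *We have $\sigma(n)\ge e^{-Cn}$ for all $n\ge1$.*

*Proof.* Let $\|\mathbf w\|=1$ and let $\mathbf w$ have $n_j$ nonzero entries at level $j$, with $\sum n_j\le n$. Put $\mathbf v=\mathcal A^*\mathbf w$ and $\widehat{\mathbf v}_j=P_j\widehat{\mathbf v}$. Let $d_j$ be the norm of level $j$ of $\mathbf w-\mathcal A\mathbf v$, and set

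$$S_j=\big(\|\mathbf v_{j+1}\|^2+d_j^2\big)^{1/2},\qquad\widehat{\mathbf x}_j=\sum_{\ell=1}^r\overline{\widehat{\mathbf h}_\ell(2^j\cdot)}\,\widehat{\mathbf w}_{\ell,j}.$$

The first identity in (2.1) and the Cauchy–Schwarz inequality give $\|\mathbf v_j-\mathbf x_j\|\le S_j$. Hence $\|\widehat{\mathbf h}_0(2^j\cdot)\widehat{\mathbf x}_j\|\le2S_j$. Since $\|\mathbf x_j\|_0\le Dn_j$, Lemma 2.1 yields $\|\mathbf x_j\|\le2(4Dn_j)^{m/2}S_j$. Thus

$$\|\mathbf v_j\|^2\le e^{Cn_j}\big(\|\mathbf v_{j+1}\|^2+d_j^2\big),$$

also when $n_j=0$. Iterating and using $\|\mathbf v_j\|\to0$, we get $\|\mathbf v\|^2\le e^{Cn}d(\mathbf w)^2$. The lemma follows from $\|\mathbf v\|^2+d(\mathbf w)^2=1$. □

**Lemma 4.6.** *We have $\sigma(n)\le e^{-c\Lambda(\lceil\log n\rceil)}$ for all large $n$.*

*Proof.* Let $L=\lfloor\frac18\log n\rfloor$, and let $\omega_0$ attain $\Lambda(L)$. If $\operatorname{dist}(\omega,\omega_0)\le e^{-3L}$, $j<L$ and $L$ is large, then

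$$|\widehat{\mathbf h}_0(2^j\omega)|\le|\widehat{\mathbf h}_0(2^j\omega_0)|+e^{-2L}\le(1+e^{-L})\,e^{-\min\{L,\,g(2^j\omega_0)\}}.$$

So $|P_L|\le2e^{-\Lambda(L)}$ on this arc. Take

$$\widehat{\mathbf v}(\omega)=\Big(\frac{1+e^{-i(\omega-\omega_0)}}2\Big)^N,\qquad N=\lceil e^{7L}\rceil.$$

Then $\|\mathbf v\|\ge(N+1)^{-1/2}$, while $|\widehat{\mathbf v}|\le\exp(-e^L/8)$ off the arc. Since $\Lambda(L)\le L^2$, we obtain $\|P_L\widehat{\mathbf v}\|\le3e^{-\Lambda(L)}\|\mathbf v\|$ for large $L$. The masks are real, so either the real or the imaginary part of $\mathbf v$ is nonzero and satisfies the same inequality. Replace $\mathbf v$ by that part.

Let $\mathbf w$ consist of the levels $j<L$ of $\mathcal A\mathbf v$. It has at most $rL(N+D2^L)\le e^{8L}\le n$ nonzero entries. By (2.4), $d(\mathbf w)\le\|P_L\widehat{\mathbf v}\|$ and $\|\mathbf w\|\ge\|\mathbf v\|/2$. Hence $\sigma(n)\le6e^{-\Lambda(L)}$. Finally, $\Lambda(\lceil\log n\rceil)\le\Lambda(9L)\le81\Lambda(L)$ for large $n$. □

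**Theorem 4.2.** *Let $\mathbf h_0,\dots,\mathbf h_r$ be real, finitely supported UEP masks as in Section 2. Then, for all sufficiently large $n$,*

$$\log\frac1{\sigma(n)}\asymp\begin{cases}n,&\text{if }\mathbf h_0\text{ is a spline mask},\\[2pt] \Lambda(\lceil\log n\rceil),&\text{otherwise}.\end{cases}$$

*In particular, every non-spline system satisfies $e^{-C\log^2n}\le\sigma(n)\le n^{-c}$ for large $n$.*

*Proof.* For a spline mask, let $n_0$ be the number of nonzero entries in one level of $\mathcal A\mathbf q$. Keep the first $J$ levels. By (2.4) and (3.4), the remainder has norm $\gamma^J\|\mathbf q\|\le2^{-J}\|\mathbf q\|$. So $\sigma(n_0J)\le2^{1-J}$, and Lemma 4.5 gives the opposite bound.

For a non-spline mask, a unit sequence with at most $n$ nonzero entries has $\|\mathbf w\|_1\le\sqrt n$. Theorem 4.1 with $L=\lceil\log n\rceil$ and Lemma 3.1(a) give $\sigma(n)\ge e^{-C\Lambda(L)}$. Lemma 4.6 gives the opposite bound. □

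The table in Section 1 follows from this theorem and Lemma 3.1(c).

### 4.4. Sparsity of the Limit of the Algorithm

We first check that nondegeneracy is a mild assumption.

**Lemma 4.7.** *For every nonzero $\mathbf c\in\ell_2(\mathbb Z)$, condition (3.2) holds for all sufficiently small $\lambda>0$.*

*Proof.* The function $G=\sum_k|\widehat\phi(\cdot+2\pi k)|^2$ is a nonzero even trigonometric polynomial. Let $\widehat{\mathbf v}=(1-e^{-i\omega})G$. Since $G^2\le CG$ and $P_j\widehat\phi=\widehat\phi(2^j\cdot)$,

$$a_j:=2^j\|P_j\widehat{\mathbf v}\|^2\le C\int_{\mathbb R}|1-e^{-i2^{-j}\omega}|^2|\widehat\phi(\omega)|^2\,d\omega\longrightarrow0.$$

Also $a_j=\int T^j|\widehat{\mathbf v}|^2$, where $(Tf)_k=2(|\widehat{\mathbf h}_0|^2f)_{2k}$. The operator $T$ preserves the trigonometric polynomials of degree at most any fixed large number. So $a_j$ satisfies a linear recurrence, and since it tends to zero, it does so exponentially.

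Level $j$ of $\mathcal A\mathbf v$ has $O(2^j)$ nonzero entries, hence $\ell_1$ norm $O(\sqrt{a_j})$. Thus $\mathcal A\mathbf v\in\ell_1$. Some shift $\mathbf v'$ of $\pm\mathbf v$ has $\langle H\mathbf v',\mathbf c\rangle>0$. If $\lambda\|\mathcal A\mathbf v\|_1<2\langle H\mathbf v',\mathbf c\rangle$, a small positive multiple of $\mathbf v'$ gives (3.2). □

In the following theorem and its proof, constants other than $\alpha$ may also depend on $\mathbf c$ and $\lambda$, but not on $\mu$.

**Theorem 4.3.** *Let the kernel $\mathbf h$ be one of the masks. Let $N(\mu)=\|\mathbf w_\mu\|_0$, where $\mathbf w_\mu$ is the limit of (3.1).*

(a) *If $\mathbf h_0$ is not a spline mask, there is $\alpha>0$, depending only on the masks, such that every nondegenerate pair $(\mathbf c,\lambda)$ satisfies $c\mu^\alpha\le N(\mu)\le C\mu$ for large $\mu$.*

(b) *If $\mathbf h_0$ is a spline mask, every nondegenerate pair satisfies $c\log\mu\le N(\mu)\le C\mu$ for large $\mu$. Moreover, for each $\lambda>0$ there is $\mathbf c$ such that $(\mathbf c,\lambda)$ is nondegenerate and $N(\mu)\asymp\log\mu$.*

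*Proof.* Put $\tau=\lambda/2$, $\mathbf v_\mu=\mathcal A^*\mathbf w_\mu$ and $\rho_\mu=\mathbf c-H\mathbf v_\mu$. The optimality condition for (1.1) is

$$\tau\xi_\mu=\mathcal AH^*\rho_\mu-\mu(I-\mathcal A\mathcal A^*)\mathbf w_\mu,\tag{4.9}$$

where $\|\xi_\mu\|_\infty\le1$ and $\xi_\mu=\operatorname{sgn}\mathbf w_\mu$ on the support of $\mathbf w_\mu$. The two terms on the right are orthogonal, and $E_\mu(\mathbf w_\mu)\le\|\mathbf c\|^2$. So, for $\mu\ge1$,

$$\tau^2N(\mu)\le\tau^2\|\xi_\mu\|^2\le\|\rho_\mu\|^2+\mu^2d(\mathbf w_\mu)^2\le\mu\|\mathbf c\|^2 .$$

For nondegenerate data, $E_\mu(\mathbf w_\mu)\le E_\infty<\|\mathbf c\|^2$ gives

$$\|\mathbf w_\mu\|\ge\|\mathbf c\|-\sqrt{E_\infty}>0,\qquad\|\mathbf w_\mu\|_1\le\frac{\|\mathbf c\|^2}\lambda,\qquad d(\mathbf w_\mu)\le\frac{\|\mathbf c\|}{\sqrt\mu}.$$

Hence Theorem 4.1 applies to $\mathbf w_\mu/\|\mathbf w_\mu\|$ with $L$ independent of $\mu$, which proves (a). Lemma 4.5 gives the lower bound in (b).

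It remains to construct the data in (b). Let $\zeta_1,\dots,\zeta_s$ be the zeros of $h$ on the unit circle, with multiplicity. Let $M$ be an odd integer larger than the diameters of the supports of all $\mathbf h_\ell*\mathbf q$. Define

$$b(z)=\prod_{l=1}^s\Big(1-2^{-s}\sum_{k=1}^{2^s}(z/\zeta_l)^{kM}\Big).$$

This is a real polynomial in $z^M$ with constant term $1$, and $|\widehat{\mathbf b}|\le C|\widehat{\mathbf h}|$. Its other coefficients have modulus at most $1$, because each of the $2^s-1$ nonconstant products in its expansion has coefficients of modulus at most $2^{-s}$.

Let $\xi^{(J)}$ have the bands $\mathbf b*\operatorname{sgn}(\mathcal A\mathbf q)_{\ell,j}$ for $j<J$, and zero bands for $j\ge J$. Here $\operatorname{sgn}0=0$. By (3.4) and the choice of $M$, the shifts of the support of a band of $\mathcal A\mathbf q$ by distinct multiples of $M$ are disjoint. Therefore

$$\|\xi^{(J)}\|_\infty\le1,\qquad\|\xi^{(J)}\|^2\le CJ,\qquad\langle\xi^{(J)},\mathcal A\mathbf q\rangle\to\|\mathcal A\mathbf q\|_1 .$$

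Since $\mathcal A^*$ commutes with shifts and $|\widehat{\mathbf b}|\le C|\widehat{\mathbf h}|$, we can write $\tau\mathcal A^*\xi^{(J)}=H^*\rho^{(J)}$ with $\rho^{(J)}\in\ell_2(\mathbb Z)$. The contribution of level $j$ to $\rho^{(J)}$ is a fixed bounded multiplier applied to a signed sum of $n_0$ rows of $\mathcal A$, so its norm is $O(2^{-j/2})$. Thus $\rho^{(J)}$ has a limit $\rho$, with

$$\|\rho-\rho^{(J)}\|\le C2^{-J/2},\qquad\langle\rho,H\mathbf q\rangle=\tau\|\mathcal A\mathbf q\|_1 .$$

Set $\mathbf c=H\mathbf q+\rho$. The functional in (3.2) takes the value $\|\mathbf c\|^2-\|H\mathbf q\|^2$ at $\mathbf q$, so the pair is nondegenerate.

Let $\mathbf z_\mu=(I-\mathcal A\mathcal A^*)\xi_\mu$. By (4.9),

$$\tau\mathcal A^*\xi_\mu=H^*\rho_\mu,\qquad\mathbf w_\mu=\mathcal A\mathbf v_\mu-\frac\tau\mu\mathbf z_\mu .$$

Hence $\langle\rho_\mu,H\mathbf q\rangle=\tau\langle\xi_\mu,\mathcal A\mathbf q\rangle\le\langle\rho,H\mathbf q\rangle$. As $H\mathbf v_\mu=H\mathbf q+\rho-\rho_\mu$, it follows that $\langle\rho_\mu-\rho,H\mathbf v_\mu\rangle\le0$. Using also $\|H\mathbf v_\mu\|\le2\|\mathbf c\|$, we obtain

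$$\begin{aligned}0\le\tau\langle\xi_\mu-\xi^{(J)},\mathbf w_\mu\rangle&=\langle\rho_\mu-\rho^{(J)},H\mathbf v_\mu\rangle-\frac{\tau^2}\mu\big(\|\mathbf z_\mu\|^2-\langle\xi^{(J)},\mathbf z_\mu\rangle\big)\\&\le C2^{-J/2}-\frac{\tau^2}\mu\big(\|\mathbf z_\mu\|^2-C\sqrt J\,\|\mathbf z_\mu\|\big).\end{aligned}$$

Taking $J=\lceil2\log_2\mu\rceil$ gives $\|\mathbf z_\mu\|^2\le C\log\mu$ for large $\mu$. Finally,

$$N(\mu)\le\|\xi_\mu\|^2=\|\mathbf z_\mu\|^2+\tau^{-2}\|H^*\rho_\mu\|^2\le C\log\mu .\qquad\square$$

## 5. Results for Finite Dimensional Data

In computations, the signal has $N_0$ samples and the decomposition stops after $M$ levels. We use periodic boundary conditions. Let $A_M$ consist of the periodized bands (2.3) for $j<M$, together with the low pass band $P_M\widehat{\mathbf v}$, which we count as level $M$. Then $A_M^*A_M=I$, as in [3, Section 5]. The distinction between spline and non-spline masks persists when there are enough levels and samples.

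**Theorem 5.1.** *There is a constant $C$, depending only on the masks, for which the following hold.*

(a) *If $\mathbf h_0$ is a spline mask, $M\ge1$ and $N_0\ge C$, then the range of $A_M$ contains a nonzero vector with at most $CM$ nonzero entries.*

(b) *If $\mathbf h_0$ is not a spline mask, $n\ge2$, $M\ge C\Lambda(\lceil\log n\rceil)$ and $N_0\ge Cn2^M$, then every $\mathbf w$ with $\|\mathbf w\|_0\le n$ satisfies*

$$\|(I-A_MA_M^*)\mathbf w\|\ge e^{-C\Lambda(\lceil\log n\rceil)}\|\mathbf w\|.$$

*Proof.* For (a), apply $A_M$ to the periodization of $\mathbf q$ and use (3.4).

For (b), let $\|\mathbf w\|=1$. Each row of $A_M$ is supported within distance $O(2^M)$ of its position. The positions of the nonzero entries of $\mathbf w$ leave a cyclic gap of length at least $N_0/n$. Cutting there lifts $\mathbf w$ to the $M$-level system on $\mathbb Z$ without changing $\|A_M^*\mathbf w\|$, and hence without changing its distance to the range.

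We may assume that this distance is below $\frac12n^{-1/2}$. The largest entry of $\mathbf w$ has modulus at least $n^{-1/2}$, so the corresponding entry of $A_MA_M^*\mathbf w$ has modulus at least $\frac12n^{-1/2}$. Rows at level $j$ have norm at most $2^{-j/2}$, so this entry lies at a level $j\le\log_2(4n)$.

The proof of Theorem 4.1, with $L=\lceil\log n\rceil$, uses only the levels $j$ and $j+J$, where $J$ satisfies (4.8). For large $C$ we have $j+J<M$, and that proof applies unchanged. □
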